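# EXCEPTIONAL SETS FOR SECOND ORDER RIEMANN TYPE DERIVATIVES

Claude

*Autonomous unpublished manuscript*

A lower bound on the second order Riemann type derivative does not prevent the first order difference quotients of a function from oscillating. We determine at how many points this can happen. An upper semicontinuous function on $\mathbb R^n$ is Fréchet differentiable wherever its lower Riemann type derivative exceeds $-\infty$ in all directions, except on countably many DC hypersurfaces. Conversely, on any countable union of such hypersurfaces some Lipschitz function satisfies the bound and oscillates. For an upper semicontinuous function on a separable Banach space, a bound in a single direction gives the derivative in that direction (possibly $-\infty$) outside countably many Lipschitz hypersurfaces. Finally, for almost every linear perturbation of a locally Lipschitz function on $\mathbb R^n$, wherever the Riemann type sufficient optimality conditions hold, the critical directions form a subspace along which there is no oscillation.

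*Keywords:* Riemann type derivatives, second order optimality conditions, DC surfaces, exceptional sets, generic nondegeneracy.

*AMS subject classification:* 49J52, 26A24, 26B25, 90C30.

## 1 Introduction

A second order derivative built from finite differences has the attraction that no first order derivative enters its definition. I. Ginchev and A. Guerraggio [9] exploit this with the lower Riemann type derivative $f''_-(x,u)$, based on the difference $f(x+2h)-2f(x+h)+f(x)$. They prove in finite dimensions that $x$ is a strict local minimizer if for each $u\ne0$

$$f'_-(x,u)>0,\qquad\text{or}\qquad f'_-(x,u)=0\ \text{ and }\ f''_-(x,u)>0. \tag{1}$$

Their illustration contains an oscillating term $\varphi$ with $\varphi(2t)=2\varphi(t)$, which the second difference annihilates. Thus (1) can hold in a direction in which $f$ has no first order derivative. They regard the example as artificial, and it oscillates in this way at a single point. We ask how exceptional it really is. *How large can the set be on which a function has $f''_->-\infty$ and nevertheless oscillates at first order?*

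Section 2 introduces the dyadic limits of difference quotients on which the proofs rest. The function is assumed upper semicontinuous. Section 3 shows, in a separable Banach space, that $f''_-(x,u)>-\infty$ implies $f'_-(x,u)=f'_+(x,u)$ outside countably many Lipschitz hypersurfaces. On the line the exceptional set is therefore countable. Section 4 gives the exact answer in $\mathbb R^n$ when the bound holds in all directions: oscillation can occur at all points of a set if and only if the set is covered by countably many DC hypersurfaces, that is, graphs of differences of convex functions. Section 5 tests the assumptions on examples. Section 6 returns to optimization. For a locally Lipschitz function on $\mathbb R^n$, almost every linear perturbation excludes oscillation in the critical directions, at all points satisfying (1) simultaneously.

The comparison of Riemann and Peano derivatives goes back to J. Marcinkiewicz and A. Zygmund [10] and, for general differences, to J. M. Ash [2]. Their exceptional sets are of measure zero. For the forward second difference of a continuous function on the line, Corollary 1 below replaces "measure zero" by "countable". For the first symmetric derivative of a continuous function, C. L. Belna, M. J. Evans and P. D. Humke [3] obtain a $\sigma$-porous exceptional set. Recent work, such as that of H. Fejzić and C. Freiling [8], compares the two kinds of derivative at one point when the lower order derivatives are assumed to exist. Here their existence is the conclusion.

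L. Zajíček [12] characterized the singular sets of convex functions by DC surfaces; for semiconvex functions see also G. Alberti, L. Ambrosio and P. Cannarsa [1]. Theorem 2 obtains Zajíček's conclusion from a midpoint inequality at the points in question only, with no convexity on any open set. D. Drusvyatskiy and A. S. Lewis [7] proved generic nondegeneracy for convex and lower-$C^2$ functions, and together with A. D. Ioffe [6] they treated semialgebraic functions. Theorem 4 contains the statement for lower-$C^2$ functions on $\mathbb R^n$ and assumes no such structure.

Several ideas are borrowed. Dyadic telescoping is used in [10] and [9]. The function $\sigma_x$ below imitates the generalized derivative of F. H. Clarke [5]. Classifying points by the translation invariance of a blow-up limit is standard in geometric measure theory, see B. White [11]. The proofs use two substantial external results, those of [12] and of L. Caravenna and S. Daneri [4], stated below as Theorems A and B.

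## 2 Directional derivatives and dyadic limits

Let $X$ be a real Banach space; $\mathbb R^n$ carries the Euclidean norm. Except in Example 2, the function $f:X\to\mathbb R\cup\{+\infty\}$ is **upper semicontinuous**, so that $\operatorname{dom}f$ is open. For $x\in\operatorname{dom}f$ put $\Delta f(x,h)=f(x+2h)-2f(x+h)+f(x)$ and

$$f'_-(x,u)=\liminf_{s\to+0,\,v\to u}\frac{f(x+sv)-f(x)}{s},\qquad f''_-(x,u)=\liminf_{s\to+0,\,v\to u}\frac{\Delta f(x,sv)}{s^2}.$$

The derivative $f'_+(x,u)$ is defined as $f'_-(x,u)$ with $\limsup$. We write

$$\mathcal R(f)=\{x\in\operatorname{dom}f:\ f''_-(x,u)>-\infty\ \text{ for all }u\neq0\}.$$

On $\operatorname{dom}f$ we use the metric $d(x,y)=\|x-y\|+|f(x)-f(y)|$. It is separable if $X$ is.

Let $C$ be a nonempty open cone, possibly $C=X$, and let $c$ be a positive integer. Denote by $E(C,c)$ the set of points $x$ such that $f$ is finite on the closed ball of radius $1/c$ about $x$ and

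$$\Delta f(x,h)\ge-2c\|h\|^2\qquad\text{for }h\in C,\ \|2h\|\le1/c .$$

These sets increase with $c$, and $E(C\cup C',c)=E(C,c)\cap E(C',c)$.

For separable $X$ fix a countable dense set. Let $\mathcal C$ be the countable family of convex cones generated by open balls with centre in this set and with rational radius less than the norm of the centre. The definition of $\liminf$ gives, for $u\ne0$,

$$f''_-(x,u)>-\infty\ \Longrightarrow\ x\in E(C,c)\ \text{ for some }c\text{ and some }C\in\mathcal C\text{ containing }u. \tag{2}$$

In $\mathbb R^n$ the compactness of the unit sphere then yields $\mathcal R(f)=\bigcup_cE(\mathbb R^n,c)$.

**Lemma 1** *Let $x\in E=E(C,c)$. For $h\in C$ the limit*

$$\varphi_x(h)=\lim_{k\to\infty}2^k\big(f(x+2^{-k}h)-f(x)\big)\in[-\infty,+\infty)$$

*exists and satisfies $\varphi_x(2h)=2\varphi_x(h)$. Moreover:*

*(a) $f(x+h)-f(x)\ge\varphi_x(h)-c\|h\|^2$ for $h\in C$, $\|h\|\le1/c$.*

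*(b) If $y_j\in E$, $d(y_j,x)\to0$, $w_j\to w\in C$, and the integers $k_j$ tend to $\infty$, then*

$$\limsup_{j\to\infty}\,2^{k_j}\big(f(y_j+2^{-k_j}w_j)-f(y_j)\big)\le\varphi_x(w).$$

*(c) $\varphi_x$ is upper semicontinuous on $C$, and $f'_+(x,u)\le\sup_{1\le t\le2}\varphi_x(tu)/t$ for $u\in C$.*

*(d) If $\varphi_x$ is identically $-\infty$ on $C$, or is the restriction of a continuous linear functional, then $f'_-(x,u)=f'_+(x,u)=\varphi_x(u)$ for $u\in C$.*

**Proof.** For $y\in E$, $h\in C$ and $\|2^{-k}h\|\le1/c$ put

$$I_k(y,h)=2^k\big(f(y+2^{-k}h)-f(y)\big)+c\,2^{-k}\|h\|^2 .$$

Then

$$I_k(y,h)-I_{k+1}(y,h)=2^k\Delta f(y,2^{-k-1}h)+c\,2^{-k-1}\|h\|^2\ge0 .$$

So the limit exists, and its homogeneity follows by shifting $k$. Assertion (a) is the inequality $I_0(x,h)\ge\varphi_x(h)$.

For every fixed large $k$, monotonicity and the upper semicontinuity of $f$ give

$$\limsup_jI_{k_j}(y_j,w_j)\le\limsup_jI_k(y_j,w_j)\le I_k(x,w).$$

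Letting $k\to\infty$ proves (b).

Locally $\varphi_x$ is a decreasing limit of upper semicontinuous functions, so it is upper semicontinuous. Take $s_j\to+0$ and $v_j\to u$ realizing $f'_+(x,u)$. Write $s_j=2^{-k_j}t_j$ with $t_j\in[1,2]$ and assume $t_j\to t$. Then (b), with $y_j=x$ and $w_j=t_jv_j$, gives $f'_+(x,u)\le\varphi_x(tu)/t$. This proves (c). Assertion (d) follows from (a) and (c). $\square$

Suppose now that $C$ is convex and $\varphi_x\not\equiv-\infty$ on $C$. For $e\in X$ define

$$\sigma_x(e)=\sup\{\varphi_x(z)-\varphi_x(z-e):\ z\in C,\ z-e\in C,\ \varphi_x(z)>-\infty\}.$$

Although $\varphi_x$ need only be homogeneous under powers of 2, the function $\sigma_x$ is homogeneous under all positive factors.

**Lemma 2** *The function $\sigma_x$ takes values in $(-\infty,+\infty]$, vanishes at $0$, and is lower semicontinuous and positively homogeneous. If $C=X$, it is subadditive. If $\sigma_x(e)+\sigma_x(-e)\le0$ for all $e\in X$, then $\varphi_x$ is the restriction to $C$ of a continuous linear functional.*

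**Proof.** We omit the index $x$. Clearly $\sigma(0)=0$. If $\varphi(z)>-\infty$, then $2^kz$ is admissible in the definition of $\sigma(e)$ for large $k$, so $\sigma(e)>-\infty$. For such a $z$, consider the function of $e$ equal to $\varphi(z)-\varphi(z-e)$ on the open set $z-C$ and to $-\infty$ elsewhere. It is lower semicontinuous, and $\sigma$ is the supremum of these functions.

Replacing $z$ by $2z$ gives $\sigma(2e)=2\sigma(e)$. Let $m$ be a positive integer, $\sigma(e)<+\infty$, and $z$ admissible for $me$. The points $z-je$, $0\le j\le m$, lie in $C$, and by induction $\varphi(z-je)\ge\varphi(z)-j\sigma(e)$. Hence $\sigma(me)\le m\sigma(e)$. It follows that $\sigma(te)\le t\sigma(e)$ for dyadic rational $t>0$, and by lower semicontinuity for all $t>0$. The same inequality for the vector $te$ and the factor $1/t$ gives equality.

If $C=X$ and $\varphi(z)$, $\sigma(e)$, $\sigma(e')$ are finite, then $\varphi(z-e-e')\ge\varphi(z-e)-\sigma(e')\ge\varphi(z)-\sigma(e)-\sigma(e')$. This proves subadditivity.

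Under the last assumption $\sigma$ is finite, hence $\varphi$ is finite on $C$. For $z,z'\in C$,

$$\varphi(z)-\varphi(z')\le\sigma(z-z')\le-\sigma(z'-z)\le\varphi(z)-\varphi(z').$$

Thus $\sigma(z-z')=\varphi(z)-\varphi(z')$. Given $e,e'$, there is $z$ with $z,\ z+e,\ z+e+e'\in C$, so $\sigma$ is additive. It is therefore linear, and being lower semicontinuous it is continuous. The choice $z=2z'$ gives $\varphi=\sigma$ on $C$. $\square$

## 3 Exceptional sets, single direction

A *Lipschitz hypersurface* is a set $\{w+g(w)e:w\in Y\}$, where $Y$ is a closed subspace, $X=Y\oplus\mathbb Re$, $e\ne0$, and $g:Y\to\mathbb R$ is Lipschitz. On the line it is a point.

**Theorem 1** *Let $X$ be separable and $f$ upper semicontinuous. There is a set $N$, covered by countably many Lipschitz hypersurfaces, with the following property. If $x\in\operatorname{dom}f\setminus N$, $u\ne0$ and $f''_-(x,u)>-\infty$, then*

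$$f'_-(x,v)=f'_+(x,v)$$

*for all $v$ in a neighbourhood of $u$. On this neighbourhood the common value is either a continuous linear functional of $v$ or identically $-\infty$. For $X=\mathbb R$ the set $N$ is countable.*

**Proof.** Fix $E=E(C,c)$ with $C\in\mathcal C$. Let $N_E$ consist of the points of $E$ at which the assumption of Lemma 1(d) fails. By (2) it suffices to cover each $N_E$ by countably many Lipschitz hypersurfaces.

Let $x\in N_E$. Suppose that $y_j=x+\tau_jv_j\in E$, where $\tau_j>0$, $v_j\to e\ne0$ and $d(y_j,x)\to0$. We claim that

$$\liminf_j\frac{f(y_j)-f(x)}{\tau_j}\ge\sigma_x(e). \tag{3}$$

Write $\tau_j=2^{-k_j}t_j$ with $t_j\in[1,2]$. Pass to a subsequence which realizes the lower limit and for which $t_j\to t$. Let $z$ be admissible in the definition of $\sigma_x(te)$, and view one point from both $x$ and $y_j$:

$$\zeta_j=x+2^{-k_j}z=y_j+2^{-k_j}(z-t_jv_j).$$

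We have $2^{k_j}(f(\zeta_j)-f(x))\to\varphi_x(z)$, while $\limsup_j 2^{k_j}(f(\zeta_j)-f(y_j))\le\varphi_x(z-te)$ by Lemma 1(b). Subtraction shows that the left side of (3) is at least $(\varphi_x(z)-\varphi_x(z-te))/t$. Since $\sigma_x(te)=t\sigma_x(e)$, the claim follows.

By Lemma 2 the set of $e$ with $\sigma_x(e)+\sigma_x(-e)>0$ is open, nonempty, and does not contain $0$. Choose such an $e$ in the fixed countable dense set, and a rational $\alpha$ with $\sigma_x(e)>\alpha>-\sigma_x(-e)$. By (3) there is a positive integer $m$ such that, for either choice of sign,

$$f(y)-f(x)>\pm\alpha\tau\quad\text{if }\ y=x\pm\tau v\in E,\ \ \tau>0,\ \ \|v-e\|<\tfrac1m,\ \ d(x,y)<\tfrac1m . \tag{4}$$

Split $N_E$ into countably many sets $A$, on each of which $e,\alpha,m$ are constant and whose $d$-diameter is less than $1/m$.

If $x,y\in A$ and $y-x=\tau v$ with $\tau>0$ and $\|v-e\|<1/m$, then (4) at $x$ gives $f(y)-f(x)>\alpha\tau$, and (4) at $y$ gives $f(x)-f(y)>-\alpha\tau$. This is impossible. Choose a closed complement $Y$ of $\mathbb Re$. It follows that $|\tau|\le m\|w\|$ whenever $x,y\in A$ and $y-x=w+\tau e$ with $w\in Y$. So $A$ is the graph of a Lipschitz function on a subset of $Y$, and this function has a Lipschitz extension to $Y$. $\square$

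## 4 Exceptional sets, all directions

From now on $X=\mathbb R^n$. A *DC surface of dimension $k$* is a set $\{w+G(w):w\in Y\}$, where $Y$ is a $k$-dimensional subspace and the coordinates of $G:Y\to Y^\perp$ are differences of Lipschitz convex functions. It is a *DC hypersurface* for $k=n-1$ and a point for $k=0$.

**Theorem A** (Zajíček [12]) *Let $1\le m\le n$. A set is contained in $\{x:\dim\partial g(x)\ge m\}$ for some convex $g:\mathbb R^n\to\mathbb R$ if and only if it is covered by countably many DC surfaces of dimension $n-m$.*

For $x\in\mathcal R(f)$ take $C=\mathbb R^n$. Since $\varphi_x(0)=0$, the function $\sigma_x$ is defined. By Lemma 2 it is the support function of the nonempty closed convex set

$$K(x)=\{q\in\mathbb R^n:\ \langle q,e\rangle\le\sigma_x(e)\text{ for all }e\}.$$

**Theorem 2** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be upper semicontinuous.*

*(a) For $x\in\mathcal R(f)$, the set $K(x)$ is a singleton if and only if $f$ is Fréchet differentiable at $x$.*

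*(b) For $1\le m\le n$, the set $\{x\in\mathcal R(f):\dim K(x)\ge m\}$ is covered by countably many DC surfaces of dimension $n-m$.*

*In particular, $f$ is Fréchet differentiable at all points of $\mathcal R(f)$ outside countably many DC hypersurfaces.*

For a finite convex function, $\mathcal R(f)=\mathbb R^n$ and $K(x)=\partial f(x)$. So by Theorem A assertion (b) is sharp for every $m$.

In general the elements of $K(x)$ are not subgradients: for $f(x)=-|x|$ we have $K(0)=[-1,1]$. The idea of the proof is that those in the relative interior become subgradients once $f$ is restricted to the set where the midpoint inequality holds. Let $x\in E=E(C,c)$. We say that $q$ *supports $f$ on $E$ at $x$* if

$$f(y)\ge f(x)+\langle q,y-x\rangle-2c\|y-x\|^2 \tag{5}$$

for all $y\in E$ with $d(x,y)$ sufficiently small. In the next two lemmas $C$ need not be convex.

**Lemma 3** *Let $x\in E=E(C,c)$, $q\in\mathbb R^n$, and let $V$ be a subspace. Suppose that $\lambda:\mathbb R^n\to[-\infty,+\infty)$ satisfies:*

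*(i) $\lambda(0)=0$, $\lambda(2h)=2\lambda(h)$, and $\lambda(h+b)=\lambda(h)+\langle q,b\rangle$ for all $h$ and all $b\in V$;*

*(ii) $f(x+h)-f(x)\ge\lambda(h)-c\|h\|^2$ for all small $h$;*

*(iii) for each $e\in V^\perp\setminus\{0\}$ there is $z$ with $z-e\in C$ and $\lambda(z)>\varphi_x(z-e)+\langle q,e\rangle$.*

*Then $q$ supports $f$ on $E$ at $x$.*

**Proof.** Suppose that (5) fails at points $y_j\in E$ with $d(y_j,x)\to0$. By (i) and (ii), $y_j-x\notin V$ for large $j$. Write

$$y_j-x=b_j+2^{-k_j}e_j,\qquad b_j\in V,\quad e_j\in V^\perp,\quad1\le\|e_j\|<2 .$$

Then $b_j\to0$, $k_j\to\infty$, and we may assume $e_j\to e$. Take $z$ from (iii) and put

$$\zeta_j=x+b_j+2^{-k_j}z=y_j+2^{-k_j}(z-e_j).$$

Conditions (i) and (ii) give

$$f(\zeta_j)\ge f(x)+\langle q,b_j\rangle+2^{-k_j}\lambda(z)-2c\|b_j\|^2-2c\,4^{-k_j}\|z\|^2 .$$

The failure of (5) gives

$$f(y_j)<f(x)+\langle q,b_j\rangle+2^{-k_j}\langle q,e_j\rangle-2c\|b_j\|^2 .$$

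On subtraction all terms containing $b_j$ cancel, and

$$2^{k_j}\big(f(\zeta_j)-f(y_j)\big)>\lambda(z)-\langle q,e_j\rangle-2c\,2^{-k_j}\|z\|^2 .$$

Lemma 1(b) now yields $\varphi_x(z-e)\ge\lambda(z)-\langle q,e\rangle$, contrary to (iii). $\square$

**Lemma 4** *For each $E=E(C,c)$ there is a countable family of convex functions $g:\mathbb R^n\to\mathbb R$ with the following property. If finitely many vectors $q_0,\dots,q_m$ support $f$ on $E$ at $x$, then some member $g$ of the family satisfies $q_l+4cx\in\partial g(x)$ for all $l$.*

**Proof.** For each positive integer $j$ split $E$ into countably many sets $A$ of $d$-diameter less than $1/j$. Let $\Pi$ be the set of pairs $(x,q)$ such that $x\in A$, $\|q\|\le j$, and (5) holds for all $y\in A$. If $\Pi\ne\emptyset$, put

$$g(y)=\sup_{(x,q)\in\Pi}\big\{f(x)+2c\|x\|^2+\langle q+4cx,\,y-x\rangle\big\}.$$

By (5) each of these affine functions is at most $f+2c\|\cdot\|^2$ on $A$, with equality at its own point $x$. Their slopes are bounded. Hence $g$ is finite and convex, and $q+4cx\in\partial g(x)$ for $(x,q)\in\Pi$. For given $x,q_0,\dots,q_m$ and large $j$, all the pairs $(x,q_l)$ belong to the same $\Pi$. $\square$

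**Proof of Theorem 2.** (a) If $K(x)$ is a singleton, then $\sigma_x$ is linear, and so is $\varphi_x$ by Lemma 2. Lemma 1(d) and the compactness of the unit sphere give Fréchet differentiability. Conversely, at a point of differentiability both $\varphi_x$ and $\sigma_x$ equal the derivative.

(b) Let $x\in E=E(\mathbb R^n,c)$, let $V=(K(x)-K(x))^\perp$, and let $q$ lie in the relative interior of $K(x)$. We apply Lemma 3 with $\lambda=\varphi_x$.

For $b\in V$ we have $\sigma_x(-b)=-\langle q,b\rangle$. Hence $\varphi_x(h+b)\ge\varphi_x(h)+\langle q,b\rangle$ for all $h$. The same inequality for $h+b$ and $-b$ gives equality, which proves (i). Condition (ii) is Lemma 1(a). If $e\in V^\perp\setminus\{0\}$, then $q+\varepsilon e\in K(x)$ for some $\varepsilon>0$. Thus $\sigma_x(e)>\langle q,e\rangle$, which is (iii).

So every point of the relative interior of $K(x)$ supports $f$ on $E$ at $x$. If $\dim K(x)\ge m$, choose $m+1$ affinely independent such points. Then $\dim\partial g(x)\ge m$ for one of the countably many functions of Lemma 4. It remains to apply Theorem A and take the union over $c$. $\square$

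**Corollary 1** *Let $f$ be upper semicontinuous on $\mathbb R^n$. For every $x\in\operatorname{dom}f$ outside countably many DC hypersurfaces (outside a countable set if $n=1$) the following holds. If $\Delta f(x,h)=Q(h)+o(\|h\|^2)$ for a quadratic form $Q$, then $f$ is differentiable at $x$ and*

$$f(x+h)=f(x)+\langle\nabla f(x),h\rangle+\tfrac12Q(h)+o(\|h\|^2).$$

**Proof.** Such a point lies in $\mathcal R(f)$, so Theorem 2 gives differentiability outside the exceptional set. Telescoping then gives

$$f(x+h)-f(x)-\langle\nabla f(x),h\rangle=\sum_{k\ge1}2^{k-1}\Delta f(x,2^{-k}h)=\tfrac12Q(h)+o(\|h\|^2).\qquad\square$$

Convex functions have corners but never oscillate. We show next that the exceptional sets do not become smaller when only oscillation is counted.

**Theorem 3** *For $A\subset\mathbb R^n$ the following conditions are equivalent:*

*(a) $A$ is covered by countably many DC hypersurfaces;*

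*(b) there is a Lipschitz $f:\mathbb R^n\to\mathbb R$ such that $A\subset\mathcal R(f)$ and for each $x\in A$ some $u\ne0$ satisfies $f'_-(x,u)<f'_+(x,u)$;*

*(c) there is an upper semicontinuous $f$ with $A\subset\mathcal R(f)$ which is Fréchet differentiable at no point of $A$.*

**Proof.** Clearly (b) implies (c), and (c) implies (a) by Theorem 2. Let $A\subset\bigcup_iS_i$, where

$$S_i=\{w+(a_i(w)-b_i(w))e_i:\ w\perp e_i\},$$

$\|e_i\|=1$, and $a_i,b_i$ are Lipschitz and convex. For $w\perp e_i$ put

$$r_i(w+te_i)=t-a_i(w)+b_i(w),\qquad H_i(w+te_i)=a_i(w)+b_i(w)-a_i(0)-b_i(0).$$

Then $S_i=\{r_i=0\}$, the function $H_i$ is convex and Lipschitz, and $|\Delta r_i|\le\Delta H_i$. Let

$$\theta(t)=t\sin(2\pi\log_2|t|),\qquad\theta(0)=0. \tag{6}$$

This function has a Lipschitz constant $L$, is smooth away from $0$, and satisfies $\theta(2t)=2\theta(t)$. Put $\omega_i=\theta\circ r_i$. With $t_0=r_i(x)$ and $t_1=r_i(x+h)$ we have

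$$\Delta\omega_i(x,h)\ge\Delta\theta(t_0,t_1-t_0)-L\,\Delta H_i(x,h).$$

The first term on the right vanishes if $t_0=0$, and is $O(\|h\|^2)$ otherwise. Here and below the constants may depend on $x$.

If $\chi$ is a $C^2$ function with $0\le\chi\le1$, then

$$\chi(x+h)\omega_i(x+h)=\chi(x)\omega_i(x+h)+\omega_i(x)\langle\nabla\chi(x),h\rangle+O(\|h\|^2).$$

Consequently, at every $x$,

$$\Delta(\chi\omega_i+LH_i)(x,h)\ge-O(\|h\|^2). \tag{7}$$

Let $F_1=\emptyset$ and $F_i=S_1\cup\dots\cup S_{i-1}$. Choose a $C^2$ function $\chi_i$ with $0\le\chi_i\le1$, positive exactly outside the closed set $F_i$, such that $\chi_i\omega_i$ is 1-Lipschitz and

$$|\chi_i\omega_i|\le\min\{1,\operatorname{dist}(\cdot,F_i)^2\}.$$

One obtains $\chi_i$ by summing, with sufficiently small positive coefficients, countably many nonnegative bump functions compactly supported outside $F_i$ whose positivity sets cover $\mathbb R^n\setminus F_i$. Define the Lipschitz function

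$$f=\sum_i\varepsilon_i(\chi_i\omega_i+LH_i),\qquad\varepsilon_i=\frac{2^{-i}}{1+L\operatorname{Lip}H_i}.$$

Let $x\in A$, and let $i$ be the first index with $x\in S_i$. The sum $\sum_{j>i}\varepsilon_j\chi_j\omega_j$ has absolute value at most $\|h\|^2$ at $x+h$, and $\sum_{j>i}\varepsilon_jLH_j$ is convex. Together with (7) for $j\le i$, this shows that $x\in\mathcal R(f)$.

For $j<i$ we have $r_j(x)\ne0$, so $\chi_j\omega_j$ has one-sided directional derivatives at $x$. Hence the same is true of $f-\varepsilon_i\chi_i\omega_i$. But $(\chi_i\omega_i)(x+te_i)=\chi_i(x+te_i)\theta(t)$ and $\chi_i(x)>0$. Therefore $f'_-(x,e_i)<f'_+(x,e_i)$. $\square$

## 5 Examples

We do not determine the exact class of exceptional sets in Theorem 1. The first example shows that DC hypersurfaces do not suffice there.

**Example 1** *Let $g:\mathbb R\to\mathbb R$ have a derivative which is bounded, Hölder continuous with exponent $1/2$, and nowhere differentiable. On $\mathbb R^2$ put $r(x)=x_2-g(x_1)$ and $f=\theta\circ r+|r|^{3/2}$, with $\theta$ from (6).*

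Let $r(x)=0$ and $u=(0,1)$. For small $\varepsilon>0$ and small $h$ with $|h_1|\le\varepsilon h_2$, we have $s:=r(x+h)\ge h_2/2$ and $r(x+2h)=2s+O(|h_1|^{3/2})$. Hence, if $\varepsilon$ is small enough,

$$\Delta f(x,h)=(2^{3/2}-2)s^{3/2}+O(|h_1|^{3/2})\ge0 .$$

So $f''_-(x,u)\ge0$ on the whole graph of $g$, while $f'_-(x,u)\le-1$ and $f'_+(x,u)\ge1$ there. If countably many DC curves covered the graph, one of them would contain an arc of it by Baire's theorem. The one-sided tangent direction of a DC curve has bounded variation. Thus $g'$ would have bounded variation on an interval, which is impossible.

The next example shows that upper semicontinuity cannot be replaced by lower semicontinuity in Theorems 1 and 2.

**Example 2** *Let $P=\{\sum_{k\ge1}\delta_k2^{-k!}:\delta_k\in\{0,1\}\}$, and choose $z>1$ outside the rational span $M$ of $P$. Put $P_0=\{z\}$ and $P_{k+1}=\frac12(P+P_k)$. Let $f=-2^{-k}$ on $P_k$ and $f=0$ elsewhere.*

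The uncountable compact set $P$ has box dimension zero. So $M$ is a null set and $z$ exists. The sets $P_k\subset2^{-k}z+M$ are compact, pairwise disjoint, and disjoint from $M$. Hence $f$ is well defined and lower semicontinuous.

Let $x\in P$. If $x+2h\in P_k$, then $x+h\in P_{k+1}$ and $\Delta f(x,h)=0$. If $x+2h$ lies in no $P_k$, then $\Delta f(x,h)=-2f(x+h)\ge0$. Thus $P\subset\mathcal R(f)$. Since $x+2^{-k}(z-x)\in P_k$ and $M$ is dense, $f'_-(x,1)<0=f'_+(x,1)$ for every $x\in P$.

The last example shows that a lower bound of Peano type, such as quadratic growth, cannot replace the bound on $f''_-$.

**Example 3** *Let $P$ be the ternary Cantor set and $\kappa$ the Cantor function, extended by constants to $\mathbb R$. Put*

$$f(x)=\int_0^x\kappa(t)\,dt+\operatorname{dist}(x,P),\qquad f_p(x)=f(x)-px .$$

If $p\in(0,1)$ is not a dyadic rational, there is a unique $x=x(p)$ with $\kappa(x)=p$. This point minimizes $f_p$. It is a two-sided accumulation point of $P$, so $(f_p)'_-(x,\pm1)=0$. It lies in the left third of infinitely many intervals of the Cantor construction, and the midpoints of these intervals give $(f_p)'_+(x,1)\ge1/3$. By Theorem 1, $f''_-(x(p),1)=-\infty$, and so (1) fails, for all but countably many $p$.

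On the other hand, the monotone function $p\mapsto x(p)$ has a null range, so its derivative vanishes almost everywhere. For almost every $p$ we therefore have $\kappa'(x(p))=+\infty$, and

$$f_p(x+t)-f_p(x)\ge t^2\qquad\text{for small }|t| .$$

Thus for almost every $p\in(0,1)$ the Lipschitz function $f_p$ has a minimizer with quadratic growth, at which it oscillates in a direction with $(f_p)'_-=0$.

## 6 Optimality conditions, linear perturbations

We prove that the situation of Example 3 cannot occur for minimizers recognized by (1). Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and $f_p=f-\langle p,\cdot\rangle$. The perturbation does not change $f''_-$. A direction $u$ is *critical* for the pair $(x,p)$ if $(f_p)'_-(x,u)=0$. Consider the condition

$$(f_p)'_-(x,u)\ge0\ \text{ for all }u,\qquad f''_-(x,u)>-\infty\ \text{ for all critical }u\ne0. \tag{8}$$

It is weaker than (1) for $f_p$, and it imposes nothing on the second differences in the noncritical directions.

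**Theorem 4** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz. For Lebesgue almost every $p\in\mathbb R^n$ the following holds at every $x$ satisfying (8): the critical directions form a linear subspace, and $(f_p)'_+(x,u)=0$ for each of them.*

The necessary conditions of [9, Theorem 3] concern the directions with $f'_+=0$, whereas (1) concerns those with $f'_-=0$. At the points described by Theorem 4 these two sets of directions coincide.

**Lemma 5** *Let $(x,p)$ satisfy (8), and suppose that the conclusion of Theorem 4 fails for this pair. Then there are a set $E=E(C,c)$ containing $x$, with $C$ a finite union of cones from $\mathcal C$, and a vector $q$, such that both $p$ and $q$ support $f$ on $E$ at $x$ and $\langle q-p,u\rangle\ne0$ for some critical $u$.*

**Proof.** We may assume $x=0$, $p=0$ and $f(0)=0$. The critical directions form a closed cone $T$, and $T\ne\{0\}$ because the conclusion fails. By (2) and compactness, $0\in E=E(C,c)$ for a finite union $C$ of cones from $\mathcal C$ with $T\setminus\{0\}\subset C$. Compactness also gives $\eta>0$ such that $f(h)\ge\eta\|h\|$ for small $h\notin C$. Put

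$$\psi(h)=\liminf_{k\to\infty}2^kf(2^{-k}h),\qquad Z=\{h:\psi(h)=0\}.$$

The function $\psi$ is nonnegative and Lipschitz, and $\psi(2h)=2\psi(h)$. It equals $\varphi_0$ on $C$, and $\psi(h)\ge\eta\|h\|$ outside $C$.

Clearly $Z\subset T$. Conversely, let $u\in T$ and choose $s_j=2^{-k_j}t_j\to+0$ with $f(s_ju)/s_j\to0$ and $t_j\to t\in[1,2]$. The Lipschitz property gives $tu\in Z$. If $Z$ were a subspace, we would have $T=Z$, and $f'_+(0,\cdot)=0$ on $T$ by Lemma 1(c). Hence $Z$ is not a subspace.

For a subspace $V$ put

$$\lambda_V=\min\{\psi,\ \eta\operatorname{dist}(\cdot,V)\},\qquad U_V=\{h:\psi(h)<\eta\operatorname{dist}(h,V)\}.$$

The set $U_V$ is open, is contained in $C$, and satisfies $2U_V=U_V$. Also $\lambda_V(2h)=2\lambda_V(h)$. Lemma 1(a) and the choice of $\eta$ give

$$f(h)\ge\lambda_V(h)-c\|h\|^2\quad\text{for all small }h. \tag{9}$$

Since $\lambda_V\ge0$, the vector $p=0$ supports $f$ on $E$ at $0$.

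Among the subspaces $V\subset Z$ for which $\lambda_V$ is invariant under translations by $V$, choose one of largest dimension; $\{0\}$ is such a subspace. Then $U_V+V=U_V$ and $\psi=\lambda_V$ on $U_V$. Fix $w\in Z\setminus V$, and note that $Z\setminus V\subset U_V$.

Let $G$ be the set of gradients of $\psi$ at its points of differentiability in $U_V$, and let $W=G^\perp$. Then $W\supset V$. Since $\psi$ is Lipschitz and its derivatives along $W$ vanish almost everywhere in $U_V$, it is locally constant along $W$ in $U_V$.

*Case 1: $W=V$.* Then $G$ spans $V^\perp$, so $\operatorname{conv}(G\cup\{0\})$ has interior points relative to $V^\perp$. As $w\notin V$, we can choose such a point $q$ with $\langle q,w\rangle\ne0$. Conditions (i) and (ii) of Lemma 3 hold for $\lambda=\lambda_V$.

To check (iii), let $e\in V^\perp\setminus\{0\}$ and choose $a\in G\cup\{0\}$ with $\langle a,e\rangle>\langle q,e\rangle$. If $a=0$, take $z=w+e$; then $\lambda_V(z)\ge0>\psi(w)+\langle q,e\rangle$. If $a=\nabla\psi(z_0)$ with $z_0\in U_V$, take $z=2^kz_0$ with $k$ large. Then $z,\,z-e\in U_V$ and

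$$\lambda_V(z)-\varphi_0(z-e)=2^k\big(\psi(z_0)-\psi(z_0-2^{-k}e)\big)>\langle q,e\rangle .$$

By Lemma 3, $q$ supports $f$ on $E$ at $0$, and $u=w$ is the required direction.

*Case 2: $W\ne V$.* We have $U_W\subset U_V$. For $z\in U_W$, the set $\{z'\in z+W:\psi(z')=\psi(z)\}$ is closed. It lies in $U_W$, so it is also open in $z+W$. Thus $\psi$ is constant on each coset of $W$ meeting $U_W$. On the other cosets $\lambda_W=\eta\operatorname{dist}(\cdot,W)$. Hence $\lambda_W$ is invariant under translations by $W$, and the choice of $V$ forces $W\not\subset Z$.

If some $z\in Z$ lay outside $W$, then $2^{-k}z\in U_W$ and $2^{-k}z+W\subset Z$ for all $k$. This would give $W\subset Z$. Therefore $Z\subset W$.

Now $Z\setminus V$ is a nonempty proper subset of $W\setminus V$, both closed and open in it. So $W\setminus V$ is disconnected, $V$ has codimension one in $W$, and $Z=V+[0,\infty)e$ for a unit vector $e\in V^\perp$. The continuous function $\lambda_V$ is then positive on the compact set

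$$\{h\in V^\perp:\ 1\le\|h\|\le2,\ \langle e,h\rangle\le0\}.$$

By its homogeneity, invariance and nonnegativity, there is $\varepsilon>0$ such that $\lambda_V(h)\ge-\varepsilon\langle e,h\rangle$ for all $h$. By (9) the vector $q=-\varepsilon e$ supports $f$ on $E$ at $0$, and $u=e$ is the required direction. $\square$

Caravenna and Daneri prove that the conditional measures of Lebesgue measure on the faces of a convex function are equivalent to the Hausdorff measures of the corresponding dimensions. We need the following consequence.

**Theorem B** (Caravenna and Daneri [4]) *Let $\Phi:\mathbb R^n\to\mathbb R$ be convex and differentiable, so that the level sets of $\nabla\Phi$ are convex. If a Borel set $N$ satisfies $\mathcal H^{\dim F}(N\cap F)=0$ for every nonempty level set $F$ of $\nabla\Phi$, then $N$ is Lebesgue null.*

**Proof of Theorem 4.** Fix one of the countably many sets $E(C,c)$ allowed in Lemma 5, and one of the functions $g$ attached to it by Lemma 4. As in [7], introduce the Lipschitz maps

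$$\xi=(\mathrm{Id}+\partial g)^{-1},\qquad\pi(r)=r-(4c+1)\xi(r).$$

The map $\xi$ is the gradient of the conjugate of $g+\frac12\|\cdot\|^2$, and its level sets are $\xi^{-1}(x)=x+\partial g(x)$. Put

$$D(x)=\{p:\langle p,u\rangle\le f'_-(x,u)\text{ for all }u\}.$$

This set is convex. Let $N$ consist of those $r$ with $\pi(r)\in D(\xi(r))$ for which there exist $r'$ and $u$ such that

$$\xi(r')=\xi(r),\qquad f'_-(\xi(r),u)=\langle\pi(r),u\rangle,\qquad\langle r'-r,u\rangle\ne0 . \tag{10}$$

Since $f$ is locally Lipschitz, $f'_-(x,u)$ is the lower limit of $(f(x+su)-f(x))/s$ over rational $s\to+0$. It is therefore Borel in $(x,u)$, and it is continuous in $u$. So $N$ is the projection of a Borel set, and is Lebesgue measurable.

Let $F=\xi^{-1}(x)$ and $r\in N\cap F$. By (10), for no $\varepsilon>0$ do both points $\pi(r)\pm\varepsilon(r'-r)$ belong to $D(x)$. Hence $\dim F\ge1$, and $r$ lies on the boundary, relative to the affine hull $\operatorname{aff}F$, of the convex set

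$$\operatorname{aff}F\cap\big((4c+1)x+D(x)\big).$$

This boundary has $\mathcal H^{\dim F}$-measure zero. Theorem B, applied to the compact subsets of $N$, shows that $N$ is null. Hence $\pi(N)$ is null as well.

Finally, let $(x,p)$ satisfy (8) and violate the conclusion. Take $E$, $q$, $u$ from Lemma 5, and then $g$ from Lemma 4 for the two vectors $p$ and $q$. The points $r=p+(4c+1)x$ and $r'=q+(4c+1)x$ both lie in $\xi^{-1}(x)$ and satisfy (10), and $\pi(r)=p\in D(x)$. Thus $p\in\pi(N)$. All exceptional vectors $p$ therefore lie in a countable union of null sets. $\square$
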